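# Estimation versus control in adaptive design with restricted levels

Claude

*Autonomous unpublished manuscript*

(stochastic approximation/multivariate regression/minimax rates/cumulative cost/dosage of drug combinations)

**ABSTRACT** Let $y=M(x)+\epsilon$ with $x,y\in\mathbb R^d$ and normal errors. The unknown function $M$ is cocoercive with a known constant, as are the gradients of uniformly smooth convex functions. It has a root in a known convex body $K$, and the levels $x_1,\dots,x_n$ and the final estimate $\hat\theta_n$ must lie in $K$. Up to logarithmic factors, the minimax value of $E|M(\hat\theta_n)|^2$ is $n^{-(d+1)/(2d)}$ for a cube and $n^{-2d/(3d-1)}$ for a ball, and it lies between these rates for every $K$. On a cube with $d\le2$, one design attains both this rate and the minimax rate of the cost $E\sum_1^n|M(x_i)|^2$. On a cube with $d\ge4$, no sequence of designs attains both exponents. The case $d=3$ of this dichotomy is left open.

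---

Our setting is the multivariate regression model

$$y_i=M(x_i)+\epsilon_i\qquad(i=1,\dots,n),\tag*{[1]}$$

in which $x_i,y_i\in\mathbb R^d$ and the errors are independent and identically distributed, with mean 0 and known covariance $\sigma^2I$. Think of $x_i$ as the doses of $d$ drugs given to the $i$th patient, and of $y_i$ as the departure of the responses from their desired values. The admissible doses form a convex body $K$. We suppose that $M(\theta)=0$ for some $\theta\in K$, and that $M$ is cocoercive:

$$\langle M(x)-M(z),\,x-z\rangle\ge|M(x)-M(z)|^2\qquad(x,z\in K).\tag*{[2]}$$

For $d=1$ this says that $M$ is nondecreasing and 1-Lipschitz. In any dimension it holds for every 1-Lipschitz gradient of a convex function on $\mathbb R^d$.

A design chooses each $x_i\in K$ from the preceding data and ends with an estimate $\hat\theta_n\in K$. It may be randomized and may depend on $n$. Taking suprema over all the functions just described, we put

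$$\text{risk}=\sup_M E|M(\hat\theta_n)|^2,\qquad \text{cost}=\sup_M E\sum_1^n|M(x_i)|^2.\tag*{[3]}$$

The risk concerns future patients, and the cost concerns those in the trial. If the estimate is replaced by one of the $x_i$ chosen at random, the risk becomes cost$/n$. Hence the least cost is at least $n$ times the least risk.

Lai and Robbins (1, 2) asked whether these two interests conflict. For a fixed $M$ on the line with positive slope at its root, they obtained an efficient estimate at a cost of order $\log n$. Wei (3) extended this to several dimensions. Levels confined to a known range are part of the multiperiod control problem (4, 5), and roots without a positive slope have recently been treated by sequential bisection (6). When the levels and the estimate are unrestricted, Allen-Zhu (7), Foster et al. (8), and Chen and Luo (9) make $E|M(\hat\theta_n)|$ of order $n^{-1/2}$, up to logarithms, in every dimension and with no lower bound on the slope. Conflicts between treatment and experimentation are known for a finite set of doses (10) and for bandits (11), but there the mean response of the best action is unknown.

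We shall see that the restriction to $K$ changes the uniform rate of estimation when $d\ge2$. On a cube with $d\ge4$, it also makes the conflict real.

A heuristic calculation suggests the rate. Let $\theta$ lie on a face of a cube. Suppose that $M$ is nearly a constant normal vector of length $a$, except in a spot of width $w$ around $\theta$. Condition 2 then calls for a tangential component of size $a^2/w$. Detecting that component takes $w^2/a^4$ observations, and finding the spot by trial takes $w^{-(d-1)}a^{-2}$. Both numbers equal $n$ when $a^2=n^{-(d+1)/(2d)}$.

Throughout, $\Lambda=\log n$, and $c,C$ are positive constants that may depend on $K$ and $\sigma$. Theorems 1 and 2 are asserted for all sufficiently large $n$.

**THEOREM 1.** *Let $d\ge2$, let the errors be normal, and let $r_n$ be the infimum of the risk over all designs. For every convex body $K$,*

$$c\,n^{-2d/(3d-1)}\le r_n\le\Lambda^C n^{-(d+1)/(2d)}.\tag*{[4]}$$

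*Both exponents occur: $r_n\ge c\,n^{-(d+1)/(2d)}$ if $K$ is a cube, and $r_n\le\Lambda^Cn^{-2d/(3d-1)}$ if $K$ is a ball.*

Thus for $d\ge2$ no convex body permits the rate $1/n$, and the least cost grows like a power of $n$. The next theorem gives designs that control cost and risk together.

**THEOREM 2.** *The following hold without normality of the errors.*

*(i) Let $d\ge2$ and $(d-1)/(2d-1)\le\gamma\le1/2$. For every convex body there is a design with cost at most $\Lambda^Cn^\gamma$ and risk at most $\Lambda^Cn^{-[1+(d-1)\gamma]/d}$.*

*(ii) If $K$ is a cube and $d=1$ or $2$, there is a design with cost at most $\Lambda^Cn^{(d-1)/(2d)}$ and risk at most $\Lambda^Cn^{-(d+1)/(2d)}$.*

For normal errors both bounds in (ii) are optimal up to logarithms. For $d=2$ this follows from Theorem 1 and the remark after Eq. 3. For $d=1$ it follows from the normal location model $M(x)=x-\theta$. So the conclusion of Lai and Robbins survives on a square, at the new rates $n^{1/4}$ and $n^{-3/4}$.

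Call $(\alpha,\gamma)$ *attainable* if some sequence of designs has risk at most $n^{-\alpha+o(1)}$ and cost at most $n^{\gamma+o(1)}$. On a cube with normal errors, the largest attainable $\alpha$ is $\alpha^*=(d+1)/(2d)$. Let $\gamma^*$ be the infimum of the attainable $\gamma$.

**THEOREM 3.** *Let $K$ be a cube, let $d\ge4$, let the errors be normal, and put*

$$q_d=\frac{d^2+5d-8}{d^2+6d+6}.$$

*(i) For each $q<q_d$ there is $c_q>0$ such that, for every $n$ and $0<\delta<c_q$, each design with risk at most $\delta$ has cost at least $c_q\delta^{-q}$.*

*(ii) We have $q_d/(1+q_d)\le\gamma^*\le(d-1)/(2d-1)$. If $(\alpha^*,\gamma)$ is attainable, then $\gamma\ge q_d\alpha^*$ and*

$$\gamma\ge\left[1+\frac{d^2-3d-2}{2d(d^2+6d+6)}\right]\gamma^*>\gamma^*.\tag*{[5]}$$

The bounds agree to first order in $1/d$. The best cost exponent is $\frac12-\frac1{4d}+O(d^{-2})$, while the best cost exponent compatible with optimal estimation is $\frac12-O(d^{-2})$.

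These are minimax statements. The unfavorable functions depend on $n$ or $\delta$ and have roots on the boundary, so there is no contradiction with refs. 1–3. They are gradients of convex functions on $\mathbb R^d$. By mollifying, adding a small quadratic, and rescaling, they can be approximated uniformly on $K$ by smooth functions satisfying 2 with an interior root and a positive definite Jacobian. For fixed $n$ and normal errors, the expectations in Eq. 3 are continuous under such approximation. The lower bounds therefore hold over these regular functions too.

We construct the designs first and then prove the lower bounds. For the designs, rescale $x$ and $y$ by a common factor so that $K$ has diameter 1. Then $|M|\le1$ on $K$.

**Readings.** By Chebyshev's inequality and a binomial tail bound, the coordinatewise median of $C\Lambda$ block means, each of $C\delta^{-2}$ observations at $x$, is a vector $v$ with $|v-M(x)|\le\delta$, except with probability $n^{-3}$ (12). A *reading* at $x$ computes such estimates for $\delta=1,\frac12,\frac14,\dots$ until a stopping condition holds, and reports the last $v$.

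Each design is halted, with an arbitrary estimate in $K$, if it exhausts its observations or meets an instruction it cannot carry out. Unused observations are taken at the final estimate. At most $n$ medians are computed, so the event that any is inaccurate adds at most $n^{-2}$ to the risk and $n^{-1}$ to the cost. We argue on the complement of that event. Two kinds of readings are needed.

A *precise reading* with parameter $\tau$ stops when $\delta\le\max\{\tau,|v|^2/(4\Lambda^2)\}$. It satisfies

$$|v-M(x)|\le\tau+|M(x)|^2/\Lambda^2.\tag*{[6]}$$

Failure to stop at the preceding step gives $\delta\ge\tau/2$ and $|M(x)|^2\le C\Lambda^2\delta$. The reading therefore uses at most $C\Lambda\tau^{-2}$ observations and costs at most $C\Lambda^3/\tau$.

A *relative reading* with parameters $\eta\le1/100$ and $a$ stops when $\delta\le\eta\max\{|v|,a\}$. In the same way, it uses at most $C\Lambda(\eta a)^{-2}$ observations and costs at most $C\Lambda\eta^{-2}$. We call it *rough* when $\eta=1/100$.

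Our first lemma is a variant of the cutting-plane method (12). Write $\mathbb B$ for the unit ball and put $\omega=1/(4\sqrt d)$.

**LEMMA 1.** *Let $E_0\subset K$ be a convex body of diameter at most $D\le1$, and let $1/n\le\tau\le1$. Let $Q$ be a known monotone map with $|Q|\le1$ on $E_0$, and put $F=M+Q$. Call $p\in E_0$ a target if*

$$|M(p)|^2\le\Lambda^2\tau\quad\text{and}\quad\langle F(p),p-z\rangle\le\tau D\ \text{ for all }z\in E_0.$$

*If a target exists, then $O(\Lambda)$ precise readings yield a convex body $E\subset E_0$ containing all targets, a point $o$, and a nonsingular matrix $T$ such that $o+T\mathbb B\subset E\subset o+dT\mathbb B$ and*

$$\langle F(z),z-p\rangle\le C_0\tau D\qquad(z\in o+\omega T\mathbb B,\ p\in E).\tag*{[7]}$$

*Here $C_0\ge1$ depends only on $d$.*

*Proof.* Start with $E=E_0$. By John's theorem there are $o,T$ with $o+T\mathbb B\subset E\subset o+dT\mathbb B$. At each of the $2d$ points $x=o\pm\frac12Te_i$, take a precise reading $v$ and put $u=v+Q(x)$. For any target $p$, Eq. 6 gives

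$$|u-F(x)|\le3\tau+\tfrac12|M(x)-M(p)|^2.\tag*{[8]}$$

Together with 2 and the monotonicity of $Q$, this yields

$$\langle u,x-p\rangle\ge\tfrac12|M(x)-M(p)|^2-4\tau D.\tag*{[9]}$$

If $|T^\top u|\ge20\tau D$ at one of the points, intersect $E$ with $\{z:\langle u,z-x\rangle\le5\tau D\}$ and repeat.

The cut removes every $o+T\xi$ with $|\xi|\le1$ and $\langle\xi,T^\top u\rangle>\frac34|T^\top u|$. It therefore removes a fixed fraction of the volume of $E$. Since $|u|\le3$, Eq. 9 shows that it retains all points within $\tau D/3$ of any target. So the volume of $E$ is always at least $(\tau/3)^d$ times that of $E_0$, and there are $O(\Lambda)$ cuts.

At termination $|T^\top u|<20\tau D$ at all $2d$ points. By 9, $|M(x)-M(p)|^2\le C\tau D$ there, and 8 with $\|T\|\le D$ gives $|T^\top F(x)|\le C\tau D$. For $z\in o+\omega T\mathbb B$, one of the $2d$ points satisfies

$$\omega|T^\top F(z)|\le\langle F(z),x-z\rangle\le\langle F(x),x-z\rangle\le C\tau D.$$

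This implies 7. ∎

When no target exists, we abandon the procedure if it cannot continue or exceeds the number of readings just established.

Say that $p\in K$ *solves* $F$ if $\langle F(p),z-p\rangle\ge0$ for all $z\in K$. An interior solution is a root. The next lemma uses the recursive regularization of refs. 7–9. The additional observation is that when this method fails to find a near root, there is one on the boundary. This saves one dimension in the search that follows.

**LEMMA 2.** *Let $1/n\le\tau\le n^{-1/4}$. With $O(\Lambda^2)$ precise readings one can find a point $\bar x\in K$ within $\tau$ of a point $x^*$ that solves $M+v^*$, for some constant vector $v^*$ with $|v^*|\le\tau'=C\Lambda\tau$. Moreover, either $|M(x^*)|\le\tau'$, or $|M(p)|\le\tau'$ for some $p\in\partial K$.*

*Proof.* We use a standard property of resolvents (13). If $F$ is continuous and monotone on $K$ and $\lambda>0$, then $F(x)+\lambda(x-b)$ has a unique solution $p(b)$, and both $p(b)$ and $p(b)-b$ are 1-Lipschitz in $b$.

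Put $J=\lceil\log_2(1/\tau)\rceil$ and $\lambda_j=8C_0\tau2^j$, and take $\tau'\ge16C_0J\tau$. Choose any $o_0\in K$ and let $\theta_0=\theta$. Write

$$Q_j(x)=\sum_{i=0}^j\lambda_i(x-o_i),\qquad Q_{-1}=0.$$

Suppose that $j<J$, that $\theta_j$ solves $M+Q_{j-1}$, that $|\theta_j-o_j|\le2^{-j}$, and that $|o_{i+1}-o_i|\le2^{-i}$ for $i<j$.

Let $b$ move along the segment from $\theta_j$ to $o_j$, and let $p(b)$ solve $M+Q_{j-1}+\lambda_j(\,\cdot-b)$. This is a continuous path from $\theta_j$ to a solution $\theta_{j+1}$ of $M+Q_j$. Since $|p(b)-b|\le|b-\theta_j|$, it stays in $E_0=K\cap(o_j+2^{-j}\mathbb B)$.

On $E_0$ we have $|x-o_i|\le2^{1-i}$ for $i\le j$, so $|Q_j|\le\tau'$. The term added to $M$ along the path is likewise at most $\tau'$ in norm. Also

$$|M(\theta_{j+1})|^2\le\langle M(\theta_{j+1}),\theta_{j+1}-\theta\rangle\le\tau'\le\Lambda^2\tau.$$

Thus $\theta_{j+1}$ is a target for Lemma 1 with $Q=Q_j$ and $D=\min(1,2^{1-j})$. Let $o_{j+1}$ be the center returned. Strong monotonicity and 7 give $\lambda_j|o_{j+1}-\theta_{j+1}|^2\le C_0\tau2^{1-j}$, so $|o_{j+1}-\theta_{j+1}|\le2^{-j-1}$. This completes the induction.

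Take $\bar x=o_J$, $x^*=\theta_J$, and $v^*=Q_{J-1}(x^*)$. The paths join to connect $\theta$ with $x^*$, and $|M|\le\tau'$ at each of their points in the interior of $K$. If the joined path meets $\partial K$, its first point there also has $|M|\le\tau'$, by continuity or because that point is $\theta$. Otherwise $|M(x^*)|\le\tau'$. ∎

**Proof of Theorem 2(i) and of the upper bounds in Theorem 1.** Apply Lemma 2. Then apply Lemma 1 with $Q=0$, $E_0=K$, $D=1$, and $\tau'$ in place of $\tau$.

For $0<w<1$, choose an $\omega w$-net of $\partial E$ in the norm $|T^{-1}\cdot|$. It needs at most $Cw^{-(d-1)}$ points, because the boundary of a convex body in $d\mathbb B$ is the image of the sphere of radius $d$ under nearest-point projection. The *candidates* are $\bar x$ and the points $(1-w)p'+wo$ with $p'$ in the net. If Lemma 1 was abandoned, $\bar x$ is the only candidate.

If $|M(x^*)|\le\tau'$, then $|M(\bar x)|\le2\tau'$. Otherwise the boundary point $p$ of Lemma 2 is a target, and $p\in E\cap\partial K\subset\partial E$. The candidate obtained from a net point nearest to $p$ has the form $x=p+w(z-p)$ with $z\in o+\omega T\mathbb B$. By 2, monotonicity along the segment, and 7,

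$$|M(x)-M(p)|^2\le w\langle M(x)-M(p),z-p\rangle\le w\langle M(z)-M(p),z-p\rangle\le Cw\tau'D.\tag*{[10]}$$

Take a rough reading with parameter $a$ at every candidate, and let $\hat\theta_n$ be a candidate whose reading has least norm. Then

$$|M(\hat\theta_n)|^2\le C(a^2+w\tau'D+\tau'^2).\tag*{[11]}$$

Up to this point the design has used at most $C\Lambda^3(\tau^{-2}+w^{-(d-1)}a^{-2})$ observations, at a cost of at most $C\Lambda^5(\tau^{-1}+w^{-(d-1)})$.

Put $n'=n/\Lambda^4$, $\tau=n'^{-\gamma}$, $w=n'^{-(1-\gamma)/d}$, and $a^2=w\tau$. Fewer than $n$ observations are used. The range of $\gamma$ gives $\tau\le w$ and $n'a^2=w^{-(d-1)}\le n'^\gamma$. The risk is therefore at most $C\Lambda^2a^2$, and the cost, including the unused observations, is at most $\Lambda^Cn^\gamma$. This proves Theorem 2(i), and $\gamma=1/2$ gives the upper bound in 4.

For a ball, take instead $\tau=n'^{-1/2}$, $a=n'^{-d/(3d-1)}$, and $w=a^3/\tau^2$. If $|M(x^*)|\le a$, then $\bar x$ is an adequate candidate. Otherwise $M(x^*)+v^*=-A\nu$, where $\nu$ is the outward unit normal at $x^*\in\partial K$ and $A\ge a/2$. The ball has diameter 1, so $\langle\nu,x^*-p\rangle\ge|x^*-p|^2$. Hence the point $p$ of Lemma 2 satisfies

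$$0\le\langle M(x^*)-M(p),x^*-p\rangle\le-A|x^*-p|^2+2\tau'|x^*-p|.$$

We may thus run the second search with $E_0=K\cap(\bar x+(5\tau'/a)\mathbb B)$ and $D=10\tau'/a$. The bound 11 is again at most $C\Lambda^2a^2$, and $w^{-(d-1)}a^{-2}=n'$. ∎

**Proof of Theorem 2(ii).** For $d=1$, bisect using rough readings with $a=\Lambda^2/\sqrt n$. Stop at the current point when a reading has $|v|\le2a$ or the interval is shorter than $a$. All signs acted on are correct, and the bounds follow.

For $d=2$ we bisect by winding number, as in ref. 14. Put $\eta=(\Lambda^5/n)^{1/8}$, $w=\eta^2$, and $a=\eta^3$. We use rough readings and *fine* readings, the latter being relative readings with this $\eta$. If any reading has $|v|\le2000a$, we stop and take that point as the estimate. We may therefore suppose that $|M|\ge1000a$ at all points read.

We first show how to find the change of $\arg M$ along a segment in $K$ with unit direction $e$. The function $t(x)=\langle M(x),e\rangle$ is nondecreasing along the segment. A point may be labeled $-$ if $t<0$, labeled $+$ if $t>0$, and labeled $0$ if $|t|\le5\eta|M|$. A fine reading supplies a valid label: the sign of $\langle v,e\rangle$ if $|\langle v,e\rangle|>\eta|v|$, and $0$ otherwise. In the last case $|t|\le2.1\eta|M|$.

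Take rough readings on a grid of $O(1/w)$ points with spacing at most $w$, including the endpoints. Divide the points into $O(\Lambda)$ groups within which $|v|$ varies by a factor of at most 2.

In each group perform two binary searches with fine readings, placing fictitious labels $-$ and $+$ at the two ends. The first search finds a $-$ followed by a label other than $-$. The second finds a label other than $+$ followed by a $+$. By monotonicity, all points of the group up to that $-$ may be labeled $-$, and all from that $+$ onward may be labeled $+$. The remaining points may be labeled $0$, since $|M|$ varies by a factor of at most 2.1 in the group.

Relabel as $-$ every point preceding a $-$, and as $+$ every point following a $+$. At most two pairs of neighbors now have different labels. Insert a fine reading at the midpoint of the longer such pair and relabel. After $O(\Lambda)$ insertions these pairs have length at most $a$.

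Consider neighbors $p,p'$ with $|M(p)|\ge|M(p')|$. If both are labeled $-$, or both $+$, then $M$ stays in a known open half-plane between them. If their labels differ, then $|M(x)-M(p)|\le a$ between them. If both are labeled $0$, then 2 gives

$$|M(x)-M(p)|^2\le w|t(p)-t(p')|\le10a|M(p)|.$$

In the last two cases $|M(x)-M(p)|\le|M(p)|/10$.

It follows that $M$ has no zero on the segment, and that the readings determine the branch of $\arg M$ from each point to the next. The angular errors telescope, so the total change is found to within $0.03$. This determines exactly the winding number of $M$ around any rectangle in $K$.

If we have not stopped after treating the four sides of $K$, then $\theta$ is interior and $\langle M(x),x-\theta\rangle>0$ on $\partial K$. The winding number is then 1. Halve the rectangle across its longer side, keep a half with nonzero winding number, and repeat. After $O(\Lambda)$ steps we have a rectangle of diameter at most $a$ that contains a root. Any of its points has $|M|\le a$.

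We have used $O(\Lambda/w)$ rough readings and $O(\Lambda^3)$ fine ones. They need at most $C\Lambda^4\eta^{-8}<n$ observations. The cost is at most $C\Lambda^4\eta^{-2}+Cna^2$, and the risk is at most $Ca^2$. ∎

We turn to the lower bounds, and rescale so that the errors are standard normal. Both bounds rest on the following change-of-measure argument.

**LEMMA 3.** *Let $M_\theta$ be a random function in our class, and let $M_0$ be a fixed bounded Borel function. Suppose that for some $R\ge16$ and all $x\in K$,*

$$|M_0(x)|\ge a,\qquad E|M_\theta(x)-M_0(x)|^2\le|M_0(x)|^2/R.\tag*{[12]}$$

*Then every design has cost at least $R/64$ or risk at least $a^2/16$.*

*Proof.* Let $S$ be the first $i\le n$ with $\sum_{j\le i}|M_0(x_j)|^2>R/4$, and put $S=n+1$ if there is none. Consider the joint law of $\theta$, the design's randomization, and $y_1,\dots,y_{S-1}$. Denote it by $P$ when the regression function is $M_\theta$, and by $P_0$ when it is $M_0$. Under $P_0$ the data are independent of $\theta$. The Kullback–Leibler divergence satisfies

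$$D(P_0\|P)=\tfrac12E_0\sum_{i<S}|M_\theta(x_i)-M_0(x_i)|^2\le\tfrac18.$$

By Pinsker's inequality the total variation distance is at most $1/4$.

Let $\mathcal A$ be the event that either $S\le n$ and $\sum_{i\le S}|M_\theta(x_i)|^2\ge R/16$, or $S=n+1$ and $|M_\theta(\hat\theta_n)|\ge a/2$. It is determined by the variables above.

Condition on the data under $P_0$. If $S\le n$, the triangle inequality shows that $\mathcal A$ can fail only when

$$\sum_{i\le S}|M_\theta(x_i)-M_0(x_i)|^2>\tfrac14\sum_{i\le S}|M_0(x_i)|^2.$$

By 12 and Markov's inequality, this has probability at most $4/R$. The same argument applies at $\hat\theta_n$ when $S=n+1$. Thus $P_0(\mathcal A)\ge3/4$ and $P(\mathcal A)\ge1/2$. One of the two alternatives in $\mathcal A$ has $P$-probability at least $1/4$. ∎

We also use the Moreau envelope (13). If $\phi$ is finite and convex on $\mathbb R^d$, then $\tilde\phi(x)=\min_\xi\{\phi(\xi)+\frac12|x-\xi|^2\}$ is convex with a 1-Lipschitz gradient, and

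$$\nabla\tilde\phi(x)=p\quad\Longleftrightarrow\quad p\in\partial\phi(x-p).\tag*{[13]}$$

From now on, write $x=(u,z)\in\mathbb R\times\mathbb R^{d-1}$ and $\theta=(u_\theta,z_\theta)$.

**Proof of the lower bounds in Theorem 1.** Let $\eta$ be small. We shall choose $\theta\in K$ with $z_\theta$ uniform in a ball of radius $r$, in such a way that

$$u-u_\theta\ge-\eta|z-z_\theta|\qquad\text{for all }(u,z)\in K.\tag*{[14]}$$

For a cube, take $\theta$ on a face and $r$ constant.

For a general body, some ball contained in $K$ touches $\partial K$. Put the point of contact at the origin, with $K\subset\{u\ge0\}$. The lower boundary of $K$ is the graph of a convex function $\beta$, and $0\le\beta(z)\le C|z|^2$ near 0. Its subgradients on $|z|\le r$ have norm at most $4Cr$. Hence 14 holds with $u_\theta=\beta(z_\theta)$ and $r=c\eta$.

Put $a=r\eta^{1+2/(d-1)}$, and define

$$\phi(x)=a\,(u-u_\theta+2\eta|z-z_\theta|)_+,\qquad M_\theta=\nabla\tilde\phi,\qquad M_0=(a,0).$$

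Then $M_\theta(\theta)=0$ and $|M_\theta|\le2a$. The expression in parentheses is 2-Lipschitz. By 14, it is at least $5a$ when $x\in K$ and $|z-z_\theta|\ge5a/\eta$. For such $x$ it is still positive at $x-M_\theta(x)$, so 13 gives $|M_\theta(x)-M_0|\le2\eta a$.

For fixed $x$, the exceptional event has probability at most $(5a/(\eta r))^{d-1}=C\eta^2$. Thus 12 holds with $R=c\eta^{-2}$.

Choose $\eta$ so that $na^2\eta^2$ is a sufficiently small constant. Then $\sum_1^n|M_\theta(x_i)|^2\le4na^2<R/16$, which excludes the first alternative in the event $\mathcal A$ of Lemma 3. The risk is therefore at least $a^2/16$. For constant $r$ we get $a^2\ge cn^{-(d+1)/(2d)}$, and for $r=c\eta$ we get $a^2\ge cn^{-2d/(3d-1)}$. ∎

In that example the tangential component can be read anywhere on the face, at a cost of about $a^2$ per observation. To prove Theorem 3, we make observations much more expensive except on many thin patches, one of which contains the root. On every other patch, $M$ will be exactly independent of the root. Convexity permits this because the patches are tangent to a paraboloid. Arranging them as a Cantor set allows the root to be hidden in a smaller spot.

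**Proof of Theorem 3(i).** The transformation $M(x)\mapsto\varrho M(x/\varrho)$ preserves 2, and preserves 12 with $\varrho a$ in place of $a$. We may therefore take $K=[0,2d]\times[-d,d]^{d-1}$. Put $k=d-2\ge2$ and write $z=(t,h)\in\mathbb R^k\times\mathbb R$.

Fix an integer $b\ge2$, on which constants may now depend. Let $l$ be large, and put $s=(2b)^{-l}/100$.

*The patches.* For each word $j=(j_1,\dots,j_l)$ with letters in $\{0,\dots,b-1\}^k$, put $t_j=\sum_\nu j_\nu(2b)^{-\nu}$. The number of words is

$$N=b^{kl}\ge cs^{-k+\zeta},\qquad\zeta=k/\log_2(2b).$$

Let $r(i,j)=(2b)^{-\nu}$ if $i$ and $j$ first differ in place $\nu$, and let $r(j,j)=0$. This is an ultrametric. For $i\ne j$,

$$r(i,j)\ge100s,\qquad\tfrac12r(i,j)\le|t_i-t_j|\le b\sqrt k\,r(i,j).$$

Define

$$L_j(z)=\langle t_j,t\rangle-\tfrac12|t_j|^2-h,\qquad D_j(m)=\{z:|t-t_j|\le ms,\ |L_j(z)|\le ms^3\}.$$

The sets $D_j(3)$ are disjoint. Since $L_j-L_i=\frac12(|t-t_i|^2-|t-t_j|^2)$,

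$$r(i,j)^2/10\le L_j-L_i\le kb^2r(i,j)^2\qquad\text{on }D_j(3).\tag*{[15]}$$

Choose a word $I$ uniformly, choose $z_\theta=(t_\theta,h_\theta)$ uniformly in $D_I(1)$, and let $\theta=(0,z_\theta)\in K$.

*A convex function that hides $I$.* Put $\kappa=1/(100kb^2)$ and

$$U=s|t-t_\theta|,\qquad L=L_I(z)-L_I(z_\theta),\qquad\ell_j=L_j+r(j,I)^2/20,$$

$$H(z)=\max\Big\{\kappa(U-L),\ \ U+L,\ \ \max_{j\ne I}\ell_j\Big\}.$$

The function $H$ is convex and $C$-Lipschitz, and

$$H(z)\ge\kappa(U+|L|)\ge cs|z-z_\theta|.\tag*{[16]}$$

The ultrametric inequality gives $r(i,I)^2-r(j,I)^2\le r(i,j)^2$. With 15 this yields

$$\ell_i\le\ell_j-r(i,j)^2/20\qquad\text{on }D_j(3).\tag*{[17]}$$

Suppose that $j\ne I$ and $z\in D_j(3)$, and write $r=r(j,I)$. Since $|t-t_I|\ge47s$,

$$U\le s(|t-t_I|+s)\le\tfrac12(|t-t_I|^2-9s^2)-4s^3\le-L\le kb^2r^2+4s^3.$$

Hence $U+L\le0$ and $\kappa(U-L)<r^2/25<\ell_j$. By 17, $\ell_j$ is strictly the largest term in $H$. Thus

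$$\nabla H=\nabla L_j\qquad\text{on }D_j(3),\quad j\ne I.\tag*{[18]}$$

On $D_I(3)$, Eq. 17 shows that $\ell_i<0$ for every $i\neq I$. In particular $H(z_\theta)=0$. Also $|L|\le4s^3$ there, so $U+L$ is strictly the largest term when $U\ge5s^3$. Thus

$$|\nabla H-\nabla L_I|\le s\qquad\text{on }D_I(3)\cap\{|t-t_\theta|\ge5s^2\}.\tag*{[19]}$$

*The regression function.* Put

$$R_0=s^{-(k^2+9k+6)},\qquad W=s^7/R_0,\qquad\rho=s^{k+9},\qquad a^2=W\rho=s^{k^2+10k+22}.$$

As $s\to0$ we have $W=o(a)$, $a=o(\rho)$, and $\rho=o(s^3)$. Let $\lambda=c_1Ws$. By 16 we may fix $c_1$ so small that $\lambda|\langle z_\theta,z-z_\theta\rangle|\le WH(z)/2$ everywhere. Define

$$\phi(u,z)=\max\{-\lambda\langle z_\theta,z-z_\theta\rangle,\ \ au+WH(z)-a^2\}.$$

Every subgradient $(p_0,p')$ of $\phi$ has $0\le p_0\le a$ and $|p'|\le CW$.

At the point $(0,z_\theta+\lambda z_\theta)$, the first term is $O(\lambda^2)$ and the second is $-a^2+O(W\lambda)$. The first is the larger, so 13 gives

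$$\nabla\tilde\phi(\theta)=(0,-\lambda z_\theta).\tag*{[20]}$$

Now suppose that $u\ge0$ and $H(z)>5\rho$, and let $p=(p_0,p')=\nabla\tilde\phi(x)$. Then $H(z-p')>4\rho$. At $x-p$ the second term exceeds the first by at least $WH(z-p')/2-2a^2>0$. Therefore

$$\nabla\tilde\phi(x)=(a,p'),\qquad p'\in W\partial H(z-p').\tag*{[21]}$$

Next we add a term that does not depend on $\theta$ and makes observations off the patches expensive. Let $A=c_2W\sqrt{R_0}$. Using smooth cutoffs in $(t-t_j)/s$ and $L_j/s^3$, choose $\Gamma(z)\in[0,A]$ equal to 0 on every $D_j(1)$ and equal to $A$ outside $\bigcup_jD_j(2)$, with

$$|\nabla\Gamma|\le CA/s^3,\qquad\|\nabla^2\Gamma\|\le CA/s^6.$$

Let $\psi$ have derivative $\psi'(v)=\min(v_+,A)$, and put

$$g(u,z)=\psi(u+\Gamma(z))+\tfrac12\lambda|z|^2.$$

Almost everywhere, the only possibly negative part of its Hessian is $\psi'\nabla^2\Gamma$, in the $z$ variables. Its norm is at most $CA^2/s^6=Cc_2^2Ws$. Fix $c_2$ so that this is at most $\lambda$. Then $g$ is convex, and its gradient is 2-Lipschitz for small $s$. Moreover $\nabla g(\theta)=(0,\lambda z_\theta)$, and $\partial_ug\ge\Gamma$ on $K$.

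By 20, the function $M_\theta=\frac13\nabla(\tilde\phi+g)$ belongs to our class and vanishes at $\theta$. We compare it with

$$M_0(x)=\tfrac13\Big[\nabla g(x)+\Big(a,\ W\sum_j\mathbf 1\{z\in D_j(2)\}\nabla L_j\Big)\Big].$$

On $K$ we have $|M_0(x)|\ge(a+\Gamma(z))/3$.

*Verification of 12.* Fix $x=(u,z)\in K$. By 16, the event $H(z)\le5\rho$ forces $|t-t_\theta|\le C\rho/s$ and $|L|\le C\rho$. At most one word $I$ is compatible with this, and $D_I(1)$ has volume $cs^{k+3}$. The probability of the event is therefore at most

$$\frac CN\,\frac{(\rho/s)^k\rho}{s^{k+3}}\le\frac{Cs^{-\zeta}}{R_0}.$$

Since $|M_\theta-M_0|\le Ca$ always, this event contributes at most $Cs^{-\zeta}a^2/R_0$ to $E|M_\theta(x)-M_0(x)|^2$. On its complement 21 applies, and there are two cases.

If $z$ lies in no $D_j(2)$, then $\Gamma(z)=A$ and

$$|M_\theta(x)-M_0(x)|^2\le CW^2\le C|M_0(x)|^2/R_0.$$

If $z\in D_j(2)$, then $z-p'\in D_j(3)$. When $I\ne j$, the difference $M_\theta(x)-M_0(x)$ vanishes by 18. When $I=j$, it is at most $Ws$ in norm by 19, unless $|t-t_\theta|\le6s^2$. That exception has conditional probability at most $Cs^k\le Cs^2$, and the difference is then at most $CW$. The total contribution is at most

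$$CW^2s^2/N\le Cs^{-\zeta}W^2s^{k+2}=Cs^{-\zeta}a^2/R_0.$$

Thus 12 holds with $a/3$ in place of $a$ and with $R=cs^\zeta R_0$.

Given a small $\delta$, take the largest $l$ for which $a^2/144>\delta$. Then $a^2\le C\delta$. By Lemma 3, a design with risk at most $\delta$ has cost at least

$$c\,\delta^{-(k^2+9k+6-\zeta)/(k^2+10k+22)}.$$

As $b\to\infty$ we have $\zeta\to0$, and the ratio in the exponent tends to $q_d$. ∎

**Proof of Theorem 3(ii).** The upper bound on $\gamma^*$ is Theorem 2(i). By part (i) of the present theorem, every attainable pair with $\alpha>0$ has $\gamma\ge q_d\alpha$. If a cost exponent $\gamma<1$ is attainable, then so is $(1-\gamma,\gamma)$, by the remark after Eq. 3. Hence $\gamma^*\ge q_d/(1+q_d)$.

Suppose that $(\alpha^*,\gamma)$ is attainable. Then

$$\alpha^*+\gamma\ge(1+q_d)\alpha^*=1+\frac{d^2-3d-2}{2d(d^2+6d+6)},$$

and this exceeds 1 because $d\ge4$. Given $n$, run the design intended for $m=\lfloor n^{1/(\alpha^*+\gamma)}\rfloor$ observations, and take all the remaining observations at its estimate. The cost is at most

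$$m^{\gamma+o(1)}+n\,m^{-\alpha^*+o(1)}=n^{\gamma/(\alpha^*+\gamma)+o(1)}.$$

Therefore $\gamma\ge(\alpha^*+\gamma)\gamma^*$, which gives 5. ∎

We have not determined the exact value of $\gamma^*$ for $d\ge3$. For the three-dimensional cube, Theorems 1 and 2 give $1/3\le\gamma^*\le2/5$, and we do not know whether one design can attain both optimal exponents there.

1. Lai, T. L. & Robbins, H. (1978) *Proc. Natl. Acad. Sci. USA* **75**, 586–587.
2. Lai, T. L. & Robbins, H. (1979) *Ann. Statist.* **7**, 1196–1221.
3. Wei, C. Z. (1987) *Ann. Statist.* **15**, 1115–1130.
4. Anderson, T. W. & Taylor, J. B. (1976) *Econometrica* **44**, 1289–1302.
5. Lai, T. L. & Robbins, H. (1982) *Adv. Appl. Math.* **3**, 50–73.
6. Yu, Y., Banerjee, M. & Ritov, Y. (2025) arXiv:2508.17591.
7. Allen-Zhu, Z. (2018) "How to make the gradients small stochastically," *Adv. Neural Inf. Process. Syst.* **31**.
8. Foster, D. J., Sekhari, A., Shamir, O., Srebro, N., Sridharan, K. & Woodworth, B. (2019) arXiv:1902.04686.
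9. Chen, L. & Luo, L. (2024) *J. Mach. Learn. Res.* **25**; arXiv:2208.05925.
10. Azriel, D., Mandel, M. & Rinott, Y. (2011) *J. Statist. Plann. Inference* **141**, 2759–2768.
11. Bubeck, S., Munos, R. & Stoltz, G. (2011) *Theor. Comput. Sci.* **412**, 1832–1852.
12. Nemirovsky, A. S. & Yudin, D. B. (1983) *Problem Complexity and Method Efficiency in Optimization* (Wiley, New York).
13. Bauschke, H. H. & Combettes, P. L. (2017) *Convex Analysis and Monotone Operator Theory in Hilbert Spaces* (Springer, Cham), 2nd Ed.
14. Hirsch, M. D., Papadimitriou, C. H. & Vavasis, S. A. (1989) *J. Complexity* **5**, 379–416.
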